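# WHEN DOES A REFERENCE OBJECTIVE DETERMINE A SOLUTION? -- THE THRESHOLD ρ = 2 IN PENALTY SCALARIZATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The paper asks whether Wierzbicki's penalty scalarizing function, with coefficient $\rho>1$, has exactly one minimal point for a typical reference objective. The objective space is a separable $L^2$ space with the pointwise order. The attainable set is nonempty, closed and bounded. The following is proved:

-- If $\rho\le 2$ and the attainable set is convex, then for all reference objectives outside a σ-porous set there is a unique minimal point, and every minimizing sequence converges to it.

-- If $\rho\le 2$ and there are finitely or countably many objectives, convexity is not needed. The same conclusion holds for a residual set of reference objectives, and in finite dimension for almost all of them.

-- The bound 2 is sharp. For every $\rho>2$, a segment in the plane has two minimal points for an open set of reference objectives. One fixed linear control model has no minimal point at all for an open dense set of reference trajectories.

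-- For nonconvex attainable sets in continuous time, this loss of existence can occur for every $\rho>1$.

Together with generic existence for countably many objectives, these results determine exactly when existence and well-posedness are generic for all convex, or for all, attainable sets.

## 1. INTRODUCTION

This paper examines a step that is usually taken for granted in interactive multiobjective optimization. In the method of Wierzbicki 1979 [16], a decision maker names a reference objective $z$, and the model minimizes

$$(1)\qquad s(z,q)=-\|q-z\|^2+\rho\,\|(q-z)_+\|^2,\qquad \rho>1,$$

over the set $Q$ of attainable objectives. Let us call a minimal point a *response* to $z$. Every response is Pareto-minimal, whatever $z$ may be. The theory is set in a Hilbert space so that entire trajectories can serve as objectives; see also [17]. This raises three questions:

-- Does a typical reference trajectory have a response at all?

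-- Is the response unique, and do approximate solutions converge to it?

-- Do the answers depend on $\rho$, which is treated in [16] as a technical parameter?

Weak compactness does not settle the first question. The remark after Lemma 6 of [16] describes (1) as weakly lower semicontinuous, but this fails in infinite dimension. If $e_k\ge0$ are orthonormal, then $-e_k\to0$ weakly, while $s(0,-e_k)=-1<s(0,0)$.

The history of best approximation suggests what to expect. If $z$ lies below all of $Q$, a response is a nearest point to $z$. If $z$ lies above all of $Q$, it is a farthest point. Both problems are generically solvable in Hilbert space, by the work of Stechkin 1963 [14], Edelstein 1966 [4] and Asplund 1966 [1]; for σ-porous exceptional sets see De Blasi, Myjak and Papini 1991 [3].

Ekeland and Lebourg 1976 [5] found the general mechanism. The optimal value is generically differentiable in the parameter, so the gradients of the cost converge along minimizing sequences. If a point can be recovered continuously from its gradient, the sequences converge too. Injectivity of the gradient is known in optimal transport as the twist condition; see [10].

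In multiobjective optimization, Rocca 2021 [13] proved generic well-posedness of cone-convex problems when the whole objective mapping is perturbed. Klemenc and Scagliotti 2026 [8] proved, for finitely many objectives, that almost every weight vector selects at most one objective vector.

These results do not answer our questions, for two reasons. First, the decision maker changes only $z$. Second, the gradient of (1) is far from injective, because exceeding an aspiration level and falling short of it can produce the same marginal weight. In $R^N$ the gradient takes each strictly positive value $2^N$ times. In $L^2[0,1]$ it takes each such value on a noncompact set.

The answers are given in the following table, for nonempty closed bounded sets $Q$ in a separable space $L^2(\mu)$ of dimension at least two.

| | $\mu$ purely atomic (discrete time) | $\mu$ not purely atomic (continuous time) |
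|---|---|---|
| $Q$ convex, $1<\rho\le2$ | generically well-posed | generically well-posed |
| $Q$ arbitrary, $1<\rho\le2$ | generically well-posed | existence can fail on an open dense set |
| $Q$ convex or arbitrary, $\rho>2$ | generic existence; uniqueness can fail on an open set | existence can fail on an open dense set |

Thus the classical conclusions survive without the twist condition up to a sharp value of $\rho$. We know of no earlier treatment of this question. Chapter 2 gives the positive results, and Chapter 3 gives the trajectory models and the classification. The longer proofs are in the Appendix.

## 2. BASIC THEORY

### Basic Notions

Let $G$ be a real Hilbert space and $D$ a closed convex cone contained in its dual cone $D^*$. Throughout, $Q\subset G$ is nonempty, closed and bounded, and

$$a=\rho-1>0 .$$

By Moreau 1962 [11], every $x\in G$ has a unique decomposition $x=p(x)-n(x)$ with $p(x)\in D^*$, $n(x)\in D$ and $\langle p(x),n(x)\rangle=0$. The maps $p,n$ are nonexpansive, $\|p(x)\|=\operatorname{dist}(x,-D)$, and $\|n(x)\|=\operatorname{dist}(x,D^*)$. The penalty scalarizing function (8a) of [16] is $s(z,q)=S(q-z)$, where

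$$(2)\qquad S(x)=-\|x\|^2+\rho\|p(x)\|^2=a\|p(x)\|^2-\|n(x)\|^2=a\|x\|^2-\rho\|n(x)\|^2 .$$

Its gradient is $2g(x)$, where $g(x)=a\,p(x)+n(x)\in D^*$. The squared distance to a convex set is convex, so (2) gives

$$(3)\qquad -\|h\|^2\le S(x+h)-S(x)-2\langle g(x),h\rangle\le a\|h\|^2 .$$

Direct substitution gives two identities:

$$(4)\qquad ax=g(x)-\rho\,n(x),\qquad a\|x\|^2=\|g(x)\|^2+(1-a)S(x).$$

Our main case is $G=L^2(\mu)$, with $D=D^*$ the cone of nonnegative functions. Several objective trajectories, their scales and a discount factor can all be absorbed into $\mu$. Writing $y_\pm=\max(0,\pm y)$, we then have

$$(5)\qquad S(x)=\int\varphi(x)\,d\mu,\qquad \varphi(y)=a\,y_+^2-y_-^2,\qquad g(x)=a\,x_++x_- .$$

Put $v(z)=\inf_{q\in Q}S(q-z)$. A minimization problem is *well-posed* if it has a unique solution to which all minimizing sequences converge in norm. We call $z$ well-posed if the problem defining $v(z)$ is. If $z_k\to z$, then responses to $z_k$ form a minimizing sequence for $z$. Well-posedness therefore includes stability under changes of the reference objective.

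A property is *generic* if it holds on a residual set. A subset $E$ of a metric space is *porous* if, for each of its points, there is $c>0$ such that every ball of sufficiently small radius $r$ about that point contains a ball of radius $cr$ missing $E$. Countable unions of porous sets are *σ-porous*. They are of first category, and in $R^N$ they have measure zero.

### What Holds for Every Cone

At a response $\hat q$, the vector $g(\hat q-z)$ is, up to normalization, the vector of a posteriori weighting coefficients in Lemma 5 of [16]. Call $z$ *regular* if $g(q_k-z)$ converges to one vector $g_z$ along all minimizing sequences $(q_k)$.

**Lemma 1 (Generic Determination of Weighting Coefficients).** *For every $\rho>1$, the regular reference objectives form a $G_\delta$ set with σ-porous complement.*

This is a version of the classical differentiability results of [5] and of Preiss and Zajíček 1984 [12]. A direct proof is included because it also yields part (a) of the next lemma.

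**Lemma 2 (Reference Objectives Combined with Weights).** *Let $\rho>1$.*

*(a) For all $(z,\lambda)$ outside a σ-porous subset of $G\times D^*$, the problem*

$$(6)\qquad \min_{q\in Q}\ \big(S(q-z)+2\langle\lambda,q\rangle\big)$$

*is well-posed.*

*(b) If (6) is well-posed with solution $\hat q$, then the reference objective*

$$z'=\hat q-\big(g(\hat q-z)+\lambda\big)/a$$

*is well-posed, with response $\hat q$. In particular, well-posed reference objectives always exist.*

The variational principle of Stegall 1978 [15] also produces well-posed problems by small linear perturbations, but it does not control their sign. Here $\lambda\in D^*$, so (6) remains order-preserving. Replacing a reference point by another with the same solution, as in (b), was studied for finite-dimensional achievement functions by Luque et al. 2015 [9].

### Convex Sets of Attainable Objectives

By Lemma 1, a typical reference objective determines the weights. The remaining question is whether it also determines the solution.

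**Lemma 3 (Well-Posedness on Convex Sets).** *Let $G=L^2(\mu)$ with the pointwise order, let $Q$ be convex, and let $1<\rho\le2$. Then $z$ is well-posed if and only if it is regular. Hence all reference objectives outside a σ-porous set are well-posed.*

The function $S$ is not convex for any $\rho$. What replaces convexity is the inequality

$$(7)\qquad 2S\Big(\frac{x+x'}2\Big)\le S(x)+S(x')+\|x-x'\|\,\|g(x)-g(x')\|,$$

valid for $\rho\le2$. It says that $S$ is midpoint convex on precisely those pairs which the weights cannot distinguish.

### Finitely or Countably Many Objectives

**Lemma 4 (Well-Posedness without Convexity).** *Let $G=R^N$ or $G=\ell^2$, with the coordinatewise order.*

*(a) For every $\rho>1$ and every regular $z$, each minimizing sequence has a convergent subsequence. Hence responses exist outside a σ-porous set.*

*(b) If $1<\rho\le2$, the well-posed reference objectives form a dense $G_\delta$ set. In $R^N$ its complement has measure zero.*

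Midpoints are not available here, and the proof uses second-order information instead. A tie between two responses with equal weights imposes a quadratic identity on those weights. If the identity persisted as $z$ varies, it would force the second derivative of $v$ to be $-\infty$ in some direction.

The bound on $\rho$ in Lemmas 3 and 4(b) cannot be raised.

**Lemma 5 (Persistent Ties).** *Let $\rho>2$ and $z^1+z^2>0$. The function $u\mapsto\varphi(u-z^1)+\varphi(-u-z^2)$ has exactly two minimal points on $R$:*

$$(8)\qquad u_\pm=\frac{z^1-z^2}{2}\pm\frac{\rho}{\rho-2}\cdot\frac{z^1+z^2}{2}.$$

*Consequently, the segment $\{(u,-u):|u|\le1\}$ gives exactly two responses to every point of the nonempty open set*

$$(9)\qquad \Omega_\rho=\{(z^1,z^2):\ \tfrac12<u_+<1,\ \ -1<u_-<-\tfrac12\}.$$

To see this, put $\sigma=(z^1+z^2)/2$ and $w=u-(z^1-z^2)/2$. The function becomes $\varphi(w-\sigma)+\varphi(-w-\sigma)$, which is even in $w$. Its derivative is $-4w$ for $0\le w\le\sigma$, and $2(a-1)w-2(a+1)\sigma$ for $w\ge\sigma$. This proves (8). The map $(z^1,z^2)\mapsto(u_+,u_-)$ is a linear bijection, and $u_+>u_-$ implies $\sigma>0$. This proves the last assertion.

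## 3. APPLICATION TO REFERENCE TRAJECTORIES

### From Ties to Chattering

In continuous time, a tie that recurs at every instant can make ever faster switching profitable. This is the familiar mechanism of the examples of Bolza and Young; see [18]. Here we need a form of it that survives all small $L^2$ changes of the reference trajectory.

Let $d\nu=e^{-t}dt$ on $[0,\infty)$, and let $|E|$ denote Lebesgue measure. For a compact interval $U$ with $0\in U\subset[-1,1]$, let $X_U$ be the set of absolutely continuous functions $x$ satisfying

$$(10)\qquad x(0)=0,\qquad 0\le x(t)\le1,\qquad \dot x(t)\in U\ \text{ a.e.}$$

Consider the functional

$$J(x)=\int\big(W(t,\dot x(t))+V(t,x(t))\big)\,d\nu .$$

Assume that $W$ and $V$ are measurable in $t$, continuous in the second variable, and bounded in absolute value by a $\nu$-integrable function of $t$. Assume also that $V(t,\cdot)$ is strictly increasing and Lipschitz, with a locally integrable constant $\ell(t)$.

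**Lemma 6 (Robust Chattering).** *Let $0<\theta\le1$, let $I\subset(0,\infty)$ be an open interval of length $4/\theta$, and let $F\subset I$ be measurable with $|I\setminus F|<1$. Suppose that, for $t\in F$, the minimum of $W(t,\cdot)$ over $U$ is attained at points $u_-(t)\le-\theta$ and $u_+(t)\ge\theta$, measurable in $t$, and is not attained at $0$. Then $J$ has no minimum on $X_U$.*

For a nonempty open set $\Omega\subset R^m$ and $L>0$, define

$$R(\Omega,L)=\big\{z\in L^2(\nu)^m:\ |\{t\in I:z(t)\notin\Omega\}|<1\ \text{ for some interval } I \text{ of length } L\big\}.$$

This set is open. Indeed, for fixed $I$ the measure in question is upper semicontinuous in $z$, by Fatou's lemma along almost everywhere convergent subsequences. It is also dense, because replacing $z$ by a constant from $\Omega$ on a sufficiently late interval changes it arbitrarily little in norm.

### A Linear Storage Model

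Interpret $x$ in (10) as a stock. One objective is to keep its rate of change low, another is to keep that rate high, and a third is to keep the stock small. The attainable set is

$$(11)\qquad Q_1=\{(\dot x,-\dot x,x):x\in X_{[-1,1]}\}\subset L^2(\nu)^3 .$$

It is convex, closed and bounded, hence weakly compact, and it does not depend on $\rho$.

**Lemma 7 (Loss of Existence in a Linear Model).** *For $Q=Q_1$ and $1<\rho\le2$, all reference trajectories outside a σ-porous set are well-posed. For every $\rho>2$, no reference trajectory in the open dense set $R(\Omega_\rho\times R,8)$ has a response.*

The first assertion is Lemma 3. For the second, apply Lemma 6 with $\theta=\frac12$ and

$$W(t,u)=\varphi(u-z^1(t))+\varphi(-u-z^2(t)),\qquad V(t,x)=\varphi(x-z^3(t)).$$

Lemma 5 supplies $u_\pm(t)$, and one may take $\ell=2\rho(1+|z^3|)$.

For example, when $\rho=4$, neither the constant trajectory $(\frac38,\frac38,0)$ nor any trajectory sufficiently close to it has a response.

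### Nonconvex Models

Without convexity, a small $\rho$ does not prevent chattering. The obstruction is shared by a whole class of integrands.

**Lemma 8 (Loss of Existence on Nonconvex Sets).** *Let $\phi:R\to R$ be strictly increasing, with Lipschitz derivative, and neither convex nor concave. There is a nonempty closed set $Q\subset L^2(\nu)$ of uniformly bounded functions such that $\int\phi(q-z)\,d\nu$ has no minimum on $Q$ for an open dense set of $z$. In particular, this holds for $\phi=\varphi$ and every $\rho>1$.*

The set $Q$ depends on $\phi$. It is the set of inputs to (10) under a suitable nonlinear law $\dot x=f(q)$.

### The Classification

We say that a property is generic *for a class of sets* if, for each nonempty $Q$ in the class, it holds for a residual set of reference objectives.

**Theorem (Generic Existence and Well-Posedness).** *Let $\mu$ be σ-finite, and let $G=L^2(\mu)$ be separable, of dimension at least two, and ordered pointwise. Let $\rho>1$.*

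*(i) For closed bounded convex sets, well-posedness is generic if and only if $\rho\le2$. Existence of a response is generic if and only if $\rho\le2$ or $\mu$ is purely atomic.*

*(ii) For closed bounded sets, well-posedness is generic if and only if $\rho\le2$ and $\mu$ is purely atomic. Existence of a response is generic if and only if $\mu$ is purely atomic.*

*(iii) Whenever existence is not generic for one of these classes, the class contains a nonempty set for which the reference objectives with a response are nowhere dense. For every nonempty closed bounded set, however, at least one reference objective is well-posed.*

*Proof.* The function $S$ is preserved by linear isometries that map one positive cone onto the other. If $\mu$ is purely atomic, $G$ is isomorphic in this sense to $R^N$ or $\ell^2$. The positive assertions therefore follow from Lemmas 2, 3 and 4. For $\rho>2$, the segment of Lemma 5, placed in two coordinates, disproves generic well-posedness in the atomic case.

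Otherwise $G=G_1\oplus G_2$, where $G_1\ne\{0\}$ corresponds to the atomless part of $\mu$, and $S$ is additive over this sum. A change of density makes the atomless part a probability measure. All separable atomless probability measure algebras are isomorphic [7, §41]. Hence $G_1$ is isometrically order isomorphic to both $L^2(\nu)$ and $L^2(\nu)^3$. Placing the sets of Lemmas 7 and 8 in $G_1\times\{0\}$ proves the remaining assertions. ∎

## 4. CONCLUSIONS

The penalty coefficient governs two properties that pull in opposite directions. The order approximation in Lemma 3 of [16] calls for $\rho>\varepsilon^{-2}$ at accuracy $\varepsilon$, and so for $\rho>2$ as soon as $\varepsilon\le1/\sqrt2$. Generic well-posedness on all closed bounded convex models requires $\rho\le2$. Beyond this value, discrete-time models can lose generic uniqueness, and continuous-time models can lose generic existence.

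When a large coefficient is needed, Lemma 2 gives a remedy: perturb the reference objective and add a nonnegative weighted sum, both by arbitrarily small amounts. The classification for other cones and other norms remains open.

## APPENDIX: PROOFS OF LEMMAS 1-4, 6 AND 8

### Proof of Lemmas 1 and 2(a)

We treat two families of functions $f_\pi$ on $Q$ at once.

-- For Lemma 1, the parameter is $\pi=z\in P=G$, with $f_\pi(q)=S(q-z)$ and $\Phi_\pi(q)=g(q-z)$.

-- For Lemma 2(a), it is $\pi=(z,\lambda)\in P=G\times D^*$, with $f_\pi$ as in (6) and $\Phi_\pi(q)=(g(q-z),n(q-z))$.

On bounded sets of parameters, $f$ and $\Phi$ are bounded and Lipschitz in $\pi$, uniformly in $q\in Q$.

Let $M_\varepsilon(\pi)=\{q\in Q:f_\pi(q)\le\inf_Q f_\pi+\varepsilon\}$ and

$$\omega(\pi)=\lim_{\varepsilon\downarrow0}\operatorname{diam}\Phi_\pi(M_\varepsilon(\pi)).$$

For $\pi'$ near $\pi$ we have $M_{\varepsilon/2}(\pi')\subset M_\varepsilon(\pi)$, so $\omega$ is upper semicontinuous. In the first case, $\omega(\pi)=0$ means regularity. In the second it implies well-posedness, by the first identity in (4) and the closedness of $Q$. It suffices to show that each closed set $\{\omega\ge1/j\}$ is porous.

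Fix $\pi$ and write $\Phi=\Phi_\pi$. Given $q_0\in Q$, put $g_0=g(q_0-z)$ and $n_0=n(q_0-z)$. In the two cases, respectively, set

$$d=g_0,\qquad d=(g_0+n_0/\rho,\ a n_0/\rho).$$

Then $d\in P$, because $D\subseteq D^*$, and $\|d\|$ is bounded independently of $q_0$. Using (3), and in the second case $aq=az+g(q-z)-\rho n(q-z)$, we obtain

$$\text{(A1)}\qquad f_{\pi+td}(q)=f_\pi(q)-2t\langle\Phi(q_0),\Phi(q)\rangle+ct+O(t^2).$$

Here $c$ does not depend on $q$, and the remainder is uniform in $q$ and $q_0$.

Let $m=\lim_{\varepsilon\downarrow0}\sup_{M_\varepsilon(\pi)}\|\Phi\|^2$ and $0<t\le\eta\le1$. Below, $C$ denotes constants depending only on $\pi$, $Q$ and $\rho$. Choose $q_0\in M_{\eta t}(\pi)$ with $\|\Phi(q_0)\|^2\ge m-\eta$, and take the corresponding $d$.

Suppose that $\pi'\in P$, $\|\pi'-\pi-td\|\le\eta t$ and $q\in M_{\eta t}(\pi')$. Comparing $q$ with $q_0$ and using (A1) gives

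$$-\eta t\le f_\pi(q)-f_\pi(q_0)\le2t\langle\Phi(q_0),\Phi(q)-\Phi(q_0)\rangle+C\eta t .$$

In particular $q\in M_{Ct}(\pi)$, so $\|\Phi(q)\|^2\le m+\eta$ once $t$ is sufficiently small in terms of $\pi$ and $\eta$. The same display bounds the scalar product from below by $-C\eta$. Hence

$$\|\Phi(q)-\Phi(q_0)\|^2=\|\Phi(q)\|^2-\|\Phi(q_0)\|^2-2\langle\Phi(q_0),\Phi(q)-\Phi(q_0)\rangle\le C\eta .$$

It follows that $\omega(\pi')\le C\sqrt\eta$. Fix $\eta$ with $C\sqrt\eta<1/j$. For all small $t$, the ball in $P$ of radius $\eta t$ about $\pi+td$ then misses $\{\omega\ge1/j\}$. This proves porosity. ∎

### Proof of Lemma 2(b)

Let $x,h\in G$ and $\lambda\in D^*$. Write $n=n(x)$, $\tilde p=p(x+h)$, $\tilde n=n(x+h)$, and put

$$x'=(g(x)+\lambda)/a=x+(\rho n+\lambda)/a\in D^* .$$

We claim that

$$\text{(A2)}\qquad S(x'+h)-S(x')\ \ge\ S(x+h)-S(x)+2\langle\lambda,h\rangle+2\rho\langle n,\tilde p\rangle .$$

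Use the last form of (2), together with $\langle n,h\rangle=\langle n,\tilde p\rangle-\langle n,\tilde n\rangle+\|n\|^2$. The left side of (A2) minus the right side then equals

$$\rho\big(\|n-\tilde n\|^2-\operatorname{dist}^2(x'+h,D^*)\big).$$

This is nonnegative, because $x'+h-(n-\tilde n)=\tilde p+(n+\lambda)/a\in D^*$.

Now take $x=\hat q-z$ and $h=q-\hat q$. Since $\langle n,\tilde p\rangle\ge0$, the difference $S(q-z')-S(\hat q-z')$ is at least the excess of the function (6) at $q$ over its minimum. Thus $\hat q$ is a response to $z'$, and every minimizing sequence for $z'$ is minimizing for (6). ∎

### Proof of Lemma 3

Here $a\le1$. We first prove (7) for real numbers $y,y'$. Put

$$\Delta=2\varphi\Big(\frac{y+y'}2\Big)-\varphi(y)-\varphi(y').$$

If $y,y'\ge0$, then $\Delta\le0$. If $y,y'\le0$, then $\Delta=\frac12(y-y')^2$, while $|g(y)-g(y')|=|y-y'|$.

It remains to take $y=\alpha\ge0$ and $y'=-\beta\le0$, and to show that $\Delta\le(\alpha+\beta)|\beta-a\alpha|$. If $\alpha\ge\beta$, then

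$$\Delta=\tfrac a2(\alpha-\beta)^2-a\alpha^2+\beta^2\le a\alpha(\alpha-\beta)-a\alpha^2+\beta^2=\beta(\beta-a\alpha).$$

If $\alpha<\beta$, then

$$\Delta\le\beta^2-a\alpha^2\le\beta^2-a\alpha^2+(1-a)\alpha\beta=(\alpha+\beta)(\beta-a\alpha).$$

Integration and the Cauchy-Schwarz inequality give (7).

Let $z$ be regular, and let $(q_k)$ and $(q'_k)$ be minimizing sequences. Their midpoints $q''_k$ lie in $Q$. By (7), regularity and boundedness, $(q''_k)$ is minimizing too.

By the second identity in (4), the squared distance to $z$ has the same limit along all three sequences, namely $\big(\|g_z\|^2+(1-a)v(z)\big)/a$. Therefore

$$\|q_k-q_k'\|^2=2\|q_k-z\|^2+2\|q'_k-z\|^2-4\|q''_k-z\|^2\to0 .$$

Applied to pairs of subsequences, this shows that every minimizing sequence is Cauchy. All of them have the same limit, which is the unique response. The converse follows from the continuity of $g$, and the last assertion from Lemma 1. ∎

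### Proof of Lemma 4

(a) Coordinatewise, $|x|\le\max(1,1/a)\,g(x)$. If $g(q_k-z)$ converges in norm, the bounded sequence $q_k-z$ therefore has uniformly small tails, and so is relatively compact. Thus the responses to a regular $z$ form a nonempty compact set. Each response $q$ satisfies

$$\text{(A3)}\qquad q_i-z_i\in\{(g_z)_i/a,\ -(g_z)_i\}\quad\text{for all } i .$$

(b) Let $a\le1$. For an index set $A$, let $x_A$ equal $x$ on $A$ and $0$ elsewhere.

*Step 1: ties.* Let $A,B$ be disjoint finite index sets, not both empty, and let $\delta>0$. Define $Z(A,B,\delta)$ as the set of regular $z$ for which

$$\text{(A4)}\qquad \|(g_z)_A\|=\|(g_z)_B\|$$

and some response $q$ has $q_i-z_i\ge\delta$ on $A$ and $q_i-z_i\le-\delta$ on $B$.

This set is relatively closed among the regular points, hence Borel. Indeed, if its points $z_k$ tend to a regular $z$, their responses form a minimizing sequence for $z$. By (a) a subsequence converges, and all the conditions pass to the limit.

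Suppose a regular $z$ has distinct responses $q,q'$ that differ in only finitely many coordinates. Put $A=\{i:q_i>q_i'\}$ and $B=\{i:q_i<q_i'\}$. By (A3),

$$0=S(q-z)-S(q'-z)=(1+1/a)\big(\|(g_z)_A\|^2-\|(g_z)_B\|^2\big).$$

So $z$ belongs to one of the countably many sets $Z(A,B,1/j)$.

*Step 2: proximal points.* Call $z$ *proximal* if there are $\xi\in G$ and $C>0$ such that

$$\text{(A5)}\qquad v(z+h)\ge v(z)-2\langle\xi,h\rangle-C\|h\|^2\quad\text{for all small } h .$$

For any continuous function on a Hilbert space, such points are dense, by the proximal density theorem [2, Chapter 1, Theorem 3.1]. In $R^N$ almost every point is proximal. Indeed, $v-a\|\cdot\|^2$ is concave by (3), so it has a second-order expansion almost everywhere by Alexandrov's theorem [6, §6.4].

If $q\in Q$ and $S(q-z')\le v(z')+\varepsilon$, then (3) gives

$$\text{(A6)}\qquad v(z'+h)\le v(z')+\varepsilon-2\langle g(q-z'),h\rangle+a\|h\|^2 .$$

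Let $z$ be proximal. Taking $z'=z$ and $\|h\|=\sqrt\varepsilon$ in (A5) and (A6) shows that $\|g(q-z)-\xi\|=O(\sqrt\varepsilon)$. So $z$ is regular and $g_z=\xi$.

For regular $z'$ near $z$, apply (A6) with $\varepsilon=0$, first from $z$ to $z'$ and then from $z'$ to $z'+h$. Comparison with (A5) gives

$$2\langle g_{z'}-\xi,h\rangle\le C\|z'-z+h\|^2+a\|z'-z\|^2+a\|h\|^2 .$$

Taking the supremum over $\|h\|=\|z'-z\|$, we obtain

$$\text{(A7)}\qquad \|g_{z'}-\xi\|\le(2C+a)\|z'-z\| .$$

*Step 3: ties cannot persist.* Let $z\in Z=Z(A,B,\delta)$ be proximal, with $\xi$ and $C$ as above. Put

$$m=\|\xi_A\|^2=\|\xi_B\|^2>0,\qquad e=\xi_A+\xi_B,\qquad w=\xi_A-\xi_B,\qquad d=e-Cw .$$

Note that $\langle\xi,w\rangle=0$. We claim that $\operatorname{dist}(z+\tau d,Z)$ is not $o(\tau)$ as $\tau\downarrow0$.

Otherwise there are points $z'=z+\tau d+r\in Z$ with $\|r\|=o(\tau)$. Let $q,q'$ be responses to $z,z'$ as in the definition of $Z$. For small $\tau$, subtracting $\tau d$ from $q-z$ changes no signs. Since $d=(1-C)\xi_A+(1+C)\xi_B$ and $a\le1$,

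$$S(q-z-\tau d)=v(z)-2\tau\langle\xi,e\rangle+\tau^2m\big(a(1-C)^2-(1+C)^2\big)\le v(z)-2\tau\langle\xi,e\rangle-4Cm\tau^2 .$$

Also $g(q-z-\tau d)=\xi+O(\tau)$, so (3) yields

$$\text{(A8)}\qquad v(z')\le v(z)-2\langle\xi,\tau e+r\rangle-4Cm\tau^2+o(\tau^2).$$

Put $\xi'=g_{z'}$. The identities (A4) at $z$ and $z'$ imply

$$2\langle\xi',w\rangle=\|(\xi'-\xi)_B\|^2-\|(\xi'-\xi)_A\|^2,$$

which is $O(\tau^2)$ by (A7). Subtracting $C\tau w$ from $q'-z'$ again changes no signs for small $\tau$. Hence

$$v(z'+C\tau w)\le v(z')-2C\tau\langle\xi',w\rangle+C^2\tau^2(a-1)m\le v(z')+O(\tau^3).$$

But $z'+C\tau w=z+\tau e+r$ and $\|e\|^2=2m$, so (A5) gives

$$v(z'+C\tau w)\ge v(z)-2\langle\xi,\tau e+r\rangle-2Cm\tau^2+o(\tau^2).$$

The last two inequalities contradict (A8). The claim is proved.

*Step 4: the sets $Z$ are small.* If $Z$ were dense in a nonempty open set, a proximal point of that open set would be regular, and would belong to $Z$ by Step 1. This contradicts Step 3, so $Z$ is nowhere dense.

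If $Z\subset R^N$ had positive measure, it would contain a proximal point that is also a Lebesgue density point of $Z$. At a density point, $\operatorname{dist}(z+\tau d,Z)=o(\tau)$ for every $d$, again contradicting Step 3. So $Z$ has measure zero.

Let $Y$ be the set of regular points outside all the sets $Z(A,B,1/j)$. It is residual, and in $R^N$ it has full measure. In $R^N$, every point of $Y$ is well-posed by Step 1 and (a).

*Step 5: infinitely many coordinates.* Let $G=\ell^2$, $z\in Y$ and $T=\{i:i>j\}$. Choose a response $\hat q$ that maximizes the norm of $b=((\hat q-z)_-)_T$, and put $z'=z-\rho b/a$. Then $\|z'-z\|\le(\rho/a)\|(g_z)_T\|$, which tends to $0$ as $j\to\infty$.

Apply (A2) with $\lambda=0$ to the coordinates in $T$, and add the remaining coordinates. For all $q\in Q$ we get

$$S(q-z')-S(\hat q-z')\ \ge\ \big(S(q-z)-v(z)\big)+2\rho\langle b,(q-z)_+\rangle .$$

Both terms on the right are nonnegative. Hence a minimizing sequence for $z'$ is minimizing for $z$, and so is relatively compact. Each of its cluster points $q$ is a response to $z$ with $\langle b,(q-z)_+\rangle=0$.

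By (A3), $q_i=\hat q_i$ wherever $b_i>0$. By the maximality of $\|b\|$, the vector $q-z$ has no other negative coordinate in $T$. So $q_T=\hat q_T$, again by (A3). Since $z\in Y$, Step 1 gives $q=\hat q$. Thus $z'$ is well-posed.

Well-posed points are therefore dense. They form a $G_\delta$ set, being the zeros of the upper semicontinuous function $z\mapsto\lim_{\varepsilon\downarrow0}\operatorname{diam}M_\varepsilon(z)$. ∎

### Proof of Lemma 6

Suppose that $x$ minimizes $J$, and put $u=\dot x$.

*Step 1: the shape of an excursion.* Let $(t_1,t_2)$ be a component of $\{t\in I:x(t)>0\}$. Let $A$ and $B$ be the subsets of $F\cap(t_1,t_2)$ on which $u>u_-$ and $u<u_+$, respectively. We claim that there is no $\tau$ for which both $A\cap(t_1,\tau)$ and $B\cap(\tau,t_2)$ have positive measure.

Otherwise both sets meet some compact interval $K\subset(t_1,t_2)$ in positive measure. For small $\varepsilon\in(0,\min_Kx)$, choose measurable subsets $A'$, $B'$ of these two intersections with

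$$\int_{A'}(u-u_-)\,dt=\int_{B'}(u_+-u)\,dt=\varepsilon .$$

Replace $u$ by $u_-$ on $A'$ and by $u_+$ on $B'$. The new state equals $x$ outside $K$, lies between $x-\varepsilon$ and $x$ on $K$, and is strictly smaller than $x$ near $\tau$. It is admissible. The $W$ term does not increase, and the $V$ term strictly decreases. This contradiction proves the claim.

Let $\tau$ be the essential infimum of $A$, or $t_2$ if $|A|=0$. By the claim, $u\le-\theta$ almost everywhere on $F\cap(t_1,\tau)$, and $u\ge\theta$ almost everywhere on $F\cap(\tau,t_2)$. Integrating $u$ over these two intervals, and using $|u|\le1$ off $F$, gives

$$\theta\,|F\cap(t_1,t_2)|\le x(t_1)+x(t_2)-2x(\tau)+|(t_1,t_2)\setminus F| .$$

The state vanishes at all endpoints of components, except possibly at the two ends of $I$. Summing over the components, we get

$$\theta\,|F\cap\{x>0\}|\le2+|I\setminus F|<3 .$$

Since $\theta|F|>4-\theta\ge3$, the set $F\cap\{x=0\}$ has positive measure.

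*Step 2: resting at zero is not optimal.* Almost everywhere on $\{x=0\}$ we have $u=0$. Hence there are $\beta>0$ and a set $E\subset F\cap\{x=0\}$ of positive measure on which $u=0$ and $W(t,0)-W(t,u_\pm(t))\ge\beta$.

Take an interval $K\subset I$ with $|K|<\frac12$ and $|E\cap K|>0$; it can be chosen arbitrarily short. On $E\cap K$, replace $u$ by $u_+$ before a time $\tau$ and by $u_-$ after it. By the intermediate value theorem, $\tau\in K$ can be chosen so that $\int_K u\,dt$ is unchanged.

The new state $\tilde x$ equals $x$ outside $K$. On $K$ it satisfies $x\le\tilde x\le x+|E\cap K|\le2|K|$, so it is admissible. Finally,

$$J(\tilde x)-J(x)\le|E\cap K|\Big(-\beta e^{-\sup I}+\int_K\ell\,dt\Big),$$

which is negative when $K$ is short. This contradicts the minimality of $x$. ∎

### Proof of Lemma 8

Let $\kappa$ exceed the Lipschitz constant of $\phi'$, and consider the Moreau envelope

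$$\psi(y)=\min_{\zeta\in R}\Big(\phi(y-\zeta)+\frac\kappa2\zeta^2\Big).$$

The minimized function is strongly convex in $\zeta$. Its minimizer is the unique solution of

$$H(y,\zeta):=\phi'(y-\zeta)-\kappa\zeta=0,$$

and is a Lipschitz function of $y$. So $\psi$ is continuous. It is strictly increasing, because $\phi$ is and the minimum is attained. Moreover,

$$\text{(A9)}\qquad \phi(y-\zeta)-\psi(y)\ge-\frac\kappa2\zeta^2,\quad\text{with equality if and only if } H(y,\zeta)=0 .$$

Since $\phi'$ is not monotone, there are $\xi_-<\xi_0<\xi_+$ such that $\phi'(\xi_0)$ is strictly below both values $\phi'(\xi_\pm)$, or strictly above both. Choose $\zeta_0$ so that $\kappa\zeta_0$ strictly separates $\phi'(\xi_0)$ from these two values. Put $y_0=\xi_0+\zeta_0$ and $b_\pm=\xi_\pm+\zeta_0$.

By continuity, there are $\delta>0$ and an open interval $\Omega\ni\zeta_0$ with the following property. For $\zeta\in\Omega$, the function $H(\cdot,\zeta)$ has one strict sign on $[y_0-\delta,y_0+\delta]$ and the opposite sign at $b_\pm$. Let

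$$y_-(\zeta)\in(b_-,y_0-\delta),\qquad y_+(\zeta)\in(y_0+\delta,b_+)$$

be its zeros nearest to $y_0$ on each side. They are semicontinuous in $\zeta$, hence Borel. By (A9), both minimize $\phi(\cdot-\zeta)-\psi$, whereas $y_0$ does not.

Put $f(y)=c\,(\psi(y)-\psi(y_0))$, with $c>0$ so small that $U=f([b_-,b_+])\subset[-1,1]$. Define

$$Q=\{f^{-1}(\dot x):x\in X_U\},\qquad \theta=\min\big(f(y_0+\delta),\,-f(y_0-\delta)\big)\in(0,1].$$

The set $Q$ contains the constant $y_0$, and its elements take values in $[b_-,b_+]$. It is closed in $L^2(\nu)$, because along an almost everywhere convergent subsequence the states $\int_0^t f(q)$ converge for every $t$.

For $x\in X_U$, integration by parts gives $\int\dot x\,d\nu=\int x\,d\nu$. Hence, for $q=f^{-1}(\dot x)$,

$$\int\phi(q-z)\,d\nu=\psi(y_0)+\int\Big(\phi(q-z)-\psi(q)+\frac xc\Big)\,d\nu .$$

Up to a constant, this is the functional $J$ with

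$$W(t,u)=\phi(f^{-1}(u)-z(t))-\psi(f^{-1}(u)),\qquad V(t,x)=x/c .$$

For every $z$ in the open dense set $R(\Omega,4/\theta)$, Lemma 6 applies with $u_\pm(t)=f(y_\pm(z(t)))$, and the minimum is not attained. ∎
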